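# A subgradient extragradient method for non-monotone variational inequalities with a Minty solution: strong convergence and the exact range of constant nonnegative inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Zheng and Wang stated that a subgradient extragradient method with two damped inertial terms converges strongly to the minimum-norm Minty solution of a non-monotone variational inequality. We remove the damping. Consider Lipschitz mappings that have a Minty solution and satisfy a demiclosedness condition, which in finite dimensions follows from their assumptions. With constant inertial coefficients $\theta_1,\theta_2\ge0$ and step-size parameter $\gamma\in(0,1)$, the method converges strongly to that solution for all such problems if and only if
$$3\theta_1+5\theta_2+\tfrac{2\gamma}{1+\gamma}(1-\theta_1-\theta_2)^2\le1 .$$
We treat any number of inertial terms. For coefficients of arbitrary sign, our criterion is sharp apart from a boundary case. We also show that the original theorem is false in infinite dimensions, even for an affine mapping. In separable Hilbert spaces, an additional half-space correction restores its conclusion, with the same inertial coefficients, for every Lipschitz mapping with a Minty solution.

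**Keywords:** variational inequality; Minty solution; subgradient extragradient method; multi-step inertia; strong convergence

**Mathematics Subject Classification:** 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F:H\to H$ is continuous. The variational inequality problem (VIP) asks for $x\in C$ with
$$\langle F(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathcal S$ for its solution set. The set of Minty solutions,
$$\Omega=\{z\in C:\langle F(y),y-z\rangle\ge0\ \ \forall y\in C\},$$
is a closed convex subset of $\mathcal S$.

Censor, Gibali and Reich [2] replaced one projection in Korpelevich's extragradient method [1] by a projection onto a half-space. From a point $t_n$, their step computes
$$\begin{cases}y_n=P_C(t_n-\lambda_nF(t_n)),\\ T_n=\{x\in H:\langle t_n-\lambda_nF(t_n)-y_n,x-y_n\rangle\le0\},\\ v_n=P_{T_n}(t_n-\lambda_nF(y_n)).\end{cases}\tag{1.2}$$
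Zhu, Zheng and Wang [3] use this step with self-adaptive $\lambda_n$, put $x_{n+1}=v_n$, and take
$$\begin{cases}t_n=\psi_n(1-\alpha_n)x_n+(1-\psi_n)\big[x_n+\theta_{1,n}(x_n-x_{n-1})+\theta_{2,n}(x_{n-1}-x_{n-2})\big],\\ \theta_{j,n}=\min\{\theta_j,\ \epsilon_{j,n}/\|x_{n+1-j}-x_{n-j}\|\},\end{cases}\tag{1.3}$$
where $\theta_j>0$, $\psi_n\to0$, $\sum\psi_n=\infty$ and $\epsilon_{j,n}=o(\psi_n)$. Their Theorem 3.1 states that $x_n\to P_\Omega(0)$ strongly under three conditions:

- **(A1)** $\Omega\neq\emptyset$.
- **(A2)** Every $y\in C$ with $\langle F(y),y-z\rangle=0$ for some $z\in\Omega$ lies in $\Omega$.
- **(A3)** $F$ is Lipschitz and sequentially weakly continuous.

The rule for $\theta_{j,n}$ damps the inertial displacement to $o(\psi_n)$, so that it enters the proof only as an error term.

For undamped inertia, several sufficient conditions are known. Alvarez and Attouch [4] obtained the bound $\theta_1<1/3$ for the proximal point method. Boţ, Sedlmayer and Vuong [5] proved weak convergence of an inertial forward-backward-forward method for monotone problems. Without relaxation, their condition is the strict form of (1.4) below with $m=1$. Two-step inertia was studied for the proximal point method with $\theta_2\le0$ in [6], for an anchored method for monotone inclusions in [7], and for VIPs in [8]. Singh and Chandok [9] prove weak convergence for non-monotone VIPs with two extrapolations along $x_n-x_{n-1}$. Besides (A1) and (A3), they impose a limit condition on $\langle F(x_n),x_n\rangle$.

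Under (A1) and continuity alone, the finite-dimensional methods of Ye and He [10] and of Burachik and Díaz Millán [11] converge. They project onto a growing intersection of half-spaces, and their limit lies in $\mathcal S$ but need not lie in $\Omega$.

In this paper we allow $m$ constant inertial coefficients $\theta_1,\dots,\theta_m$. For Lipschitz mappings satisfying (A1), we prove the following.

1. Under the demiclosedness condition (D) of Section 3, the iterates converge strongly to $P_\Omega(0)$ if an explicit cosine polynomial $\Phi$ is positive on $(0,\pi]$. If $\Phi$ takes a negative value, they can be unbounded, even for a linear problem in $\mathbb R^4$. For nonnegative coefficients this gives the necessary and sufficient condition
$$\sum_{j=1}^m(2j+1)\theta_j+\frac{2\gamma}{1+\gamma}\Big(1-\sum_{j=1}^m\theta_j\Big)^2\le1,\tag{1.4}$$
where $\gamma$ is the parameter of the step-size rule. In finite dimensions, (A2) implies (D).
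2. In infinite dimensions, (A1)–(A3) do not make (1.3) converge to a solution, even weakly. So either the hypotheses or the method of [3] must be changed.
3. If $H$ is separable, an explicit half-space correction gives strong convergence to $P_\Omega(0)$ under the same condition on $\Phi$, without (A2), (D) or weak continuity. It may be confined to an arbitrarily small fraction of the iterations.

We obtain a quadratic energy from an inequality on the unit circle. This technique is classical: it underlies Dahlquist's G-stability theorem [12] and the control-theoretic analysis of algorithms in [13]. The schedule of the corrections is the admissible control used for countable convex feasibility problems; see [14]. Lemma 2.4 is a multi-step variant of Maingé's subsequence argument [15].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For a sequence $\{a_j\}$, let $\nabla a_j=a_j-a_{j-1}$ and $\nabla^0a_j=a_j$.

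**Definition 2.1.** A *quadratic form* on $H^m$ is an expression $Q(a)=\sum_{i,j}Q_{ij}\langle a_i,a_j\rangle$ with a real symmetric matrix $(Q_{ij})$. It is *positive definite* if the matrix is.

**Lemma 2.1.** [16] *Let $K\subset H$ be nonempty, closed and convex. For $x\in H$ and $y\in K$,*
$$\langle x-P_Kx,y-P_Kx\rangle\le0,\qquad\|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2 .$$
*If $K=\{x:\langle a,x-b\rangle\le0\}$ with $a\ne0$, then $P_Kx=x-\max\{0,\langle a,x-b\rangle\}\,a/\|a\|^2$.*

**Lemma 2.2.** (Fejér–Riesz; see [17, Lemma 6.1.3]) *A nonnegative cosine polynomial of degree at most $m$ equals $|g(e^{\mathrm i\omega})|^2$ for some real polynomial $g$ of degree at most $m$.*

**Lemma 2.3.** *Let $k\ge0$ and $a_j^l\in H$ for $j\ge0$, $l\in\mathbb N$. Suppose that*
$$\sup_j\limsup_{l\to\infty}\|a_0^l+\dots+a_j^l\|<\infty,\qquad\lim_{l\to\infty}\nabla^ka_j^l=0\quad(j\ge k).$$
*Then $\lim_{l\to\infty}a_j^l=0$ for every $j$.*

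*Proof.* Suppose that the conclusion fails for $j_0$. Choose unit vectors $\xi_l$ with $\langle a^l_{j_0},\xi_l\rangle=\|a^l_{j_0}\|$. Along a diagonal subsequence, $\langle a^l_j,\xi_l\rangle\to a_j$ for every $j$, with $a_{j_0}\neq0$. Since $\nabla^ka_j=0$, the sequence $a_j$ is a polynomial in $j$. Its partial sums are bounded, so it vanishes. This is a contradiction. □

**Lemma 2.4.** *Let $\psi_n>0$, $\psi_n\to0$ and $\sum\psi_n=\infty$. Let $U_n\ge0$, let $\{\chi_n\}$ be bounded, and suppose that $U_{n+1}\le U_n+\psi_n\chi_n$ for large $n$. If $0<\varepsilon<\limsup U_n$, then there are indices $n_l\to\infty$ such that*
$$U_{n_l}\ge\varepsilon,\qquad\liminf_{l\to\infty}\chi_{n_l}\ge0,\qquad\lim_{l\to\infty}(U_{n_l+j}-U_{n_l})=0\quad(j\ge1).$$

*Proof.* Since $\psi_n\chi_n\to0$, it suffices to find, for each $l$, an index $n\ge l$ with $U_n\ge\varepsilon$, $\chi_n\ge-1/l$, and $U_{n+j}\ge U_n-1/l$ for $1\le j\le l$.

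Suppose that there is no such index for some $l$. Late sums of $l$ consecutive terms $\psi_n$ are at most $1$. Hence, for every large $n$ with $U_n\ge\varepsilon$, there is $j(n)\in\{1,\dots,l\}$ such that
$$U_{n+j(n)}\le U_n-\tfrac1l(\psi_n+\dots+\psi_{n+j(n)-1}).$$
Put $j(n)=1$ when $U_n<\varepsilon$, and follow the chain $n\mapsto n+j(n)$ from a large index. Since $\sum\psi_n=\infty$, the chain visits $\{n:U_n<\varepsilon\}$ infinitely often. Along the chain, $U$ increases only from values below $\varepsilon$, and then by $o(1)$. Every later index is at most $l$ steps after an index of the chain. Thus $\limsup U_n\le\varepsilon$, a contradiction. □

## 3. Main results

In this section we assume that (A1) holds and that $F$ is $L$-Lipschitz. We put $x^*=P_\Omega(0)$. The next condition is assumed only where stated.

**(D)** If $y_n\in C$, $y_n\rightharpoonup y$, $\xi_n\to0$, and $\langle F(y_n)-\xi_n,x-y_n\rangle\ge0$ for all $x\in C$, then $y\in\Omega$.

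**Remark 3.1.** Condition (A2) implies $\mathcal S=\Omega$, because $\langle F(y),y-z\rangle=0$ for $y\in\mathcal S$ and $z\in\Omega$. A sequence as in (D) satisfies $\liminf\langle F(y_n),x-y_n\rangle\ge0$ for each $x\in C$. Hence (D) holds in each of the following cases.

(i) $\mathcal S=\Omega$ and $\dim H<\infty$.

(ii) $\mathcal S=\Omega$, $F$ is sequentially weakly continuous, and $y\mapsto\langle F(y),y\rangle$ is sequentially weakly lower semicontinuous on $C$.

(iii) $F$ is sequentially weakly continuous and pseudomonotone on $H$, that is, $\langle F(a),b-a\rangle\ge0$ implies $\langle F(b),b-a\rangle\ge0$.

In (i) and (ii), passing to the limit gives $y\in\mathcal S$. In (iii), the case $F(y)=0$ is immediate. Otherwise, put $x_\varepsilon=x+\varepsilon F(y)$ with $\varepsilon>0$. For large $n$ we have $\langle F(y_n),x_\varepsilon-y_n\rangle>0$, and so $\langle F(x_\varepsilon),x_\varepsilon-y_n\rangle\ge0$. Now let $n\to\infty$ and then $\varepsilon\to0$.

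For $q\in C$, the set $\Omega_q=\{x\in H:\langle F(q),q-x\rangle\ge0\}$ contains $\Omega$, and Lemma 2.1 gives its projection explicitly.

---

**Algorithm 3.1**

**Initialization.** Fix $m\ge0$, real numbers $\theta_1,\dots,\theta_m$, $\gamma\in(0,1)$ and $\lambda_1>0$. Take $\{\alpha_n\}\subset[\alpha,1]$ with $\alpha>0$, and $\{\psi_n\}\subset(0,1)$ with $\psi_n\to0$ and $\sum\psi_n=\infty$. Take $x_{1-m},\dots,x_1\in H$ and put $d_j=x_j-x_{j-1}$ for $2-m\le j\le1$. Perform Steps 1–4 for $n=1,2,\dots$

**Step 1.** With any vectors $e_n$ such that $\|e_n\|=o(\psi_n)$, for example $e_n=0$, put
$$w_n=x_n+\sum_{j=1}^m\theta_jd_{n+1-j},\qquad t_n=\psi_n(1-\alpha_n)x_n+(1-\psi_n)w_n+e_n .$$

**Step 2.** Compute $y_n$ and $v_n$ by (1.2), and put $d_{n+1}=v_n-x_n$.

**Step 3.** Either put $x_{n+1}=v_n$, or *probe* at a point $q\in C$ by putting
$$\bar u_n=v_n+\sum_{j=1}^mb_jd_{n+2-j},\qquad x_{n+1}=v_n+P_{\Omega_q}(\bar u_n)-\bar u_n,$$
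where $b_j=(\theta_j+\dots+\theta_m)/(1-\theta_1-\dots-\theta_m)$.

**Step 4.** Keep $\lambda_{n+1}=\lambda_n$ if
$$\lambda_n\|F(t_n)-F(y_n)\|\le\gamma\|t_n-y_n\|.\tag{3.1}$$
Otherwise put either $\lambda_{n+1}=\gamma\|t_n-y_n\|/\|F(t_n)-F(y_n)\|$ or $\lambda_{n+1}=\gamma\lambda_n$.

---

**Remark 3.2.** Step 4 consists of the two rules of [3]. Without probes, $d_n=x_n-x_{n-1}$. The method (1.3) is then the case $m=0$, with its damped inertial terms placed in $e_n$. The case $m=2$, $e_n=0$ is (1.3) with $\theta_{j,n}\equiv\theta_j$.

As an alternative to (D), we consider a condition on the probes.

**(P)** There is a dense set $C_0\subset C$ such that, for each $q\in C_0$ and some $N_q\in\mathbb N$, any $N_q$ consecutive iterations include a probe at $q$.

In a separable space, (P) can always be arranged. Take a dense sequence $q_0,q_1,\dots$ in $C$ and any $N\in\mathbb N$, and probe at $q_j$ when $n$ is an odd multiple of $2^jN$. Only one iteration in $N$ then contains a probe.

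To state the condition on the inertia, put $\sigma=2\gamma/(1+\gamma)$, $p(\zeta)=1-\sum_{j=1}^m\theta_j\zeta^j$ and
$$\Phi(\omega)=1-\sum_{j=1}^m\theta_j(1+2\cos\omega+\dots+2\cos j\omega)-\sigma|p(e^{\mathrm i\omega})|^2 .$$
Since $(1-\cos\omega)(1+2\cos\omega+\dots+2\cos j\omega)=\cos j\omega-\cos(j+1)\omega$, we have
$$|1-\zeta|^2\Phi(\omega)=2\operatorname{Re}[(1-\zeta)p(\zeta)]-\sigma|(1-\zeta)p(\zeta)|^2,\qquad\zeta=e^{\mathrm i\omega}.\tag{3.2}$$

**(I)** $\Phi(\omega)>0$ for $0<\omega\le\pi$.

Note that (I) allows $\Phi(0)=0$. By Lemma 3.3 below, it implies $p(1)>0$, so the numbers $b_j$ are defined. A direct expansion gives
$$\frac{p(\zeta)}{p(1)}=1+(1-\zeta)\beta(\zeta),\qquad\beta(\zeta)=\sum_{j=1}^mb_j\zeta^{j-1}.\tag{3.3}$$

**Lemma 3.1.** *We have $\inf\lambda_n>0$. Moreover, there are $\gamma_n\ge\gamma$ with $\sum(\gamma_n-\gamma)<\infty$ and $\lambda_n\|F(t_n)-F(y_n)\|\le\gamma_n\|t_n-y_n\|$.*

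*Proof.* The sequence $\{\lambda_n\}$ is nonincreasing, and (3.1) can fail only if $\lambda_n>\gamma/L$. Hence $\lambda_n\ge\min\{\lambda_1,\gamma^2/L\}$, and the update $\lambda_{n+1}=\gamma\lambda_n$ occurs finitely often. At those indices take $\gamma_n=\lambda_nL$. At all others take $\gamma_n=\gamma\lambda_n/\lambda_{n+1}$. Summability follows from $\sum(\lambda_n-\lambda_{n+1})\le\lambda_1$. □

**Lemma 3.2.** *For all large $n$, we have $\|v_n-x^*\|\le\|t_n-x^*\|$, $(1-\gamma_n)\|t_n-y_n\|\le\|v_n-t_n\|$, and*
$$2\langle v_n-t_n,v_n-x^*\rangle\le\frac{2\gamma_n}{1+\gamma_n}\|v_n-t_n\|^2 .\tag{3.4}$$

*Proof.* Let $n$ be so large that $\gamma_n<1$, and put $a=\|t_n-y_n\|$, $b=\|v_n-y_n\|$. Since $y_n=P_{T_n}(t_n-\lambda_nF(t_n))$ and $P_{T_n}$ is nonexpansive, $b\le\gamma_na$. Therefore
$$(1-\gamma_n)a\le\|v_n-t_n\|\le(1+\gamma_n)a.$$
We use Lemma 2.1 with $x^*\in C\subset T_n$, the Minty inequality at $y_n$, and $v_n\in T_n$:
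$$\begin{aligned}\|v_n-x^*\|^2-\|t_n-x^*\|^2&\le-\|t_n-v_n\|^2+2\lambda_n\langle F(y_n),y_n-v_n\rangle\\&=-a^2-b^2+2\langle t_n-\lambda_nF(y_n)-y_n,v_n-y_n\rangle\\&\le-a^2-b^2+2\gamma_nab\\&\le-(1-\gamma_n^2)a^2\le-\frac{1-\gamma_n}{1+\gamma_n}\|v_n-t_n\|^2 .\end{aligned}$$
The left side equals $2\langle v_n-t_n,v_n-x^*\rangle-\|v_n-t_n\|^2$, which gives (3.4). □

**Lemma 3.3.** *Under (I), $p$ has no zero in the closed unit disc, and $p(1)\ge1/2$.*

*Proof.* The harmonic function $h(\zeta)=\operatorname{Re}[(1-\zeta)p(\zeta)]$ satisfies $h(0)=1$ and $h(1)=0$. By (3.2), it is positive on the rest of the unit circle, and hence in the open disc. For $0\le\tau<1$, Harnack's inequality gives $(1-\tau)p(\tau)\ge(1-\tau)/(1+\tau)$. Divide by $1-\tau$ and let $\tau\to1$. □

For $a=(a_0,\dots,a_m)\in H^{m+1}$, define
$$r(a)=a_0-\sum_{j=1}^m\theta_ja_j,\qquad B(a)=\Big\langle r(a),\ a_0-\sum_{j=1}^mb_j(a_{j-1}+a_j)\Big\rangle-\sigma\|r(a)\|^2 .$$

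**Lemma 3.4.** *Under (I), there are $k\in\{0,\dots,m\}$, $c>0$ and a positive definite quadratic form $Q$ on $H^m$ such that*
$$B(a)\ge Q(a_0,\dots,a_{m-1})-Q(a_1,\dots,a_m)+E(a),\qquad E(a)=c\sum_{j=k}^m\|\nabla^ka_j\|^2 .\tag{3.5}$$
*For $m=0$, read $Q=0$.*

*Proof.* We first evaluate $B$ in $\mathbb C=\mathbb R^2$ at $a_j=\zeta^j$, where $\zeta=e^{\mathrm i\omega}\ne1$. The number $(1+\zeta)/(1-\zeta)$ is purely imaginary. So (3.3) and (3.2) give, with $p=p(\zeta)$,
$$B(1,\zeta,\dots,\zeta^m)=\operatorname{Re}\big[\bar p\,(1-(1+\zeta)\beta(\zeta))\big]-\sigma|p|^2=\operatorname{Re}\frac{2\bar p}{1-\zeta}-\sigma|p|^2=\Phi(\omega).$$

The function $\Phi$ is a polynomial in $\cos\omega$ of degree at most $m$. By (I), $\Phi=(2-2\cos\omega)^k\Phi_0$ with $0\le k\le m$ and $\min\Phi_0>0$. Put $c=\min\Phi_0/(m-k+1)$. By Lemma 2.2,
$$\Phi(\omega)-c(m-k+1)|1-\zeta|^{2k}=\Big|\sum_{j=0}^mg_j\zeta^j\Big|^2$$
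with real $g_j$. Thus the form $G(a)=B(a)-E(a)-\|\sum g_ja_j\|^2$ satisfies $\sum G_{ij}\cos(i-j)\omega=0$ for all $\omega$. This means that each diagonal of its matrix sums to zero. Setting $Q_{ij}=\sum_{l=0}^{\min(i,j)}G_{i-l,j-l}$ for $0\le i,j<m$, we obtain
$$G(a)=Q(a_0,\dots,a_{m-1})-Q(a_1,\dots,a_m),$$
which proves (3.5).

To show that $Q$ is positive definite, take real numbers $\eta_1,\dots,\eta_m$ and continue them by $\eta_{n+1}=\sum\theta_j\eta_{n+1-j}$. By Lemma 3.3, $\eta_n\to0$. Both $r$ and $B$ vanish at $(\eta_{n+1},\dots,\eta_{n+1-m})$. Summing (3.5) therefore gives
$$Q(\eta_m,\dots,\eta_1)\ge\sum_{n\ge m}E(\eta_{n+1},\dots,\eta_{n+1-m})\ge0 .$$
If the left side is zero, then $\nabla^k\eta_n=0$ for all $n>k$. The sequence is then a polynomial in $n$ that tends to zero, so it vanishes. □

We can now prove the convergence theorem.

**Theorem 3.1.** *Let $F$ be Lipschitz, and assume (A1) and (I). If (D) or (P) holds, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^*=P_\Omega(0)$.*

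*Proof.* **Step 1: the energy.** Define $\bar u_n$ as in the algorithm, whether or not a probe is made, and put
$$u_n=x_n+\sum_{j=1}^mb_jd_{n+1-j},\qquad\delta_n=x_{n+1}-v_n,\qquad\mathbf d_n=(d_{n+1},\dots,d_{n+1-m}).$$
Let $r_n=v_n-w_n=r(\mathbf d_n)$ and
$$V_n=p(1)\|u_n-x^*\|^2+Q(d_n,\dots,d_{n+1-m}).$$
By (3.3), $p(1)(\bar u_n-u_n)=r_n$. Also $B(\mathbf d_n)=\langle r_n,2v_n-\bar u_n-u_n\rangle-\sigma\|r_n\|^2$. Hence
$$p(1)\big(\|\bar u_n-x^*\|^2-\|u_n-x^*\|^2\big)=2\langle r_n,v_n-x^*\rangle-\sigma\|r_n\|^2-B(\mathbf d_n).$$
The point $u_{n+1}=\bar u_n+\delta_n$ is either $\bar u_n$ or $P_{\Omega_q}(\bar u_n)$. In both cases, $\|u_{n+1}-x^*\|^2\le\|\bar u_n-x^*\|^2-\|\delta_n\|^2$. With $E_n=E(\mathbf d_n)+p(1)\|\delta_n\|^2$, Lemma 3.4 now gives
$$V_{n+1}-V_n+E_n\le2\langle r_n,v_n-x^*\rangle-\sigma\|r_n\|^2 .\tag{3.6}$$

**Step 2: a scalar recursion.** Put $R_n=\sqrt{1+V_n}$ and $\Delta_n=\sum_{j=0}^m\|d_{n+1-j}\|$. Since $Q$ is positive definite, $x_n$, $w_n$ and $t_n$ are $O(R_n)$. By Lemma 3.2, so are $v_n$ and $\Delta_n$. Moreover, $r_n$, $w_n-x_n$ and $v_n-x_n$ are $O(\Delta_n)$, and
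$$h_n:=t_n-w_n=-\psi_n\alpha_nx_n-\psi_n(w_n-x_n)+e_n=O(\psi_nR_n).$$
Substitute $v_n-t_n=r_n-h_n$ into (3.4). For large $n$, this bounds the right side of (3.6) by
$$2\langle h_n,v_n-x^*\rangle+2\|r_n\|\|h_n\|+\|h_n\|^2+2(\gamma_n-\gamma)\|v_n-t_n\|^2 .$$
For some constant $M$, this is at most
$$-2\psi_n\alpha_n\langle x_n,x_n-x^*\rangle+M\psi_nR_n\Delta_n+M(\psi_n^2+\|e_n\|+\gamma_n-\gamma)R_n^2 .$$
Set $U_n=\log(1+V_n)+M\sum_{j\ge n}(\gamma_j-\gamma)$. By the concavity of the logarithm,
$$U_{n+1}\le U_n-\frac{E_n}{R_n^2}+\psi_n\chi_n\tag{3.7}$$
for large $n$, where
$$\chi_n=-2\alpha_n\frac{\langle x_n,x_n-x^*\rangle}{R_n^2}+M\Big(\frac{\Delta_n}{R_n}+\psi_n+\frac{\|e_n\|}{\psi_n}\Big)$$
is bounded.

If $U_n\to0$, then $V_n\to0$ and $x_n\to x^*$. Suppose otherwise, and take $\varepsilon$ and $n_l$ from Lemma 2.4. In the rest of the proof, $n=n_l$ and $l\to\infty$.

**Step 3: the differences are negligible.** For each fixed $j\ge0$, we have $U_{n+j}-U_n\to0$. Thus $R_{n+j}/R_n\to1$, and (3.7) gives $E_{n+j}/R_n^2\to0$. Consequently,
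$$\delta_{n+j}=o(R_n)\quad(j\ge0),\qquad\nabla^kd_{n+j}=o(R_n)\quad(j\ge1-m+k).$$
We also have
$$d_{n+1}+\dots+d_{n+j}=x_{n+j}-x_n-(\delta_n+\dots+\delta_{n+j-1}).$$
After division by $R_n$, the upper limit of the norm of this sum is bounded independently of $j$. Lemma 2.3, applied to $a_j^l=d_{n+1-m+j}/R_n$, yields
$$d_{n+j}=o(R_n)\qquad(j\ge1-m).\tag{3.8}$$

**Step 4: a cluster point outside $\Omega$.** By (3.8), $\liminf\chi_n\ge0$ and $\alpha_n\ge\alpha$,
$$V_n=p(1)\|x_n-x^*\|^2+o(R_n^2),\qquad\limsup\frac{\langle x_n,x_n-x^*\rangle}{R_n^2}\le0 .\tag{3.9}$$
If $R_n\to\infty$ along a subsequence, the last quotient would tend to $1/p(1)>0$ along it. So $\{R_{n_l}\}$ is bounded, and we may assume that $x_n\rightharpoonup\hat x$.

Since $U_n\ge\varepsilon$, (3.9) gives $\liminf\|x_n-x^*\|>0$. From (3.9) and the identity
$$\langle x_n,x_n-x^*\rangle=\|x_n-x^*\|^2+\langle x^*,x_n-x^*\rangle,$$
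we conclude that $\langle x^*,\hat x-x^*\rangle<0$. By Lemma 2.1, $\hat x\notin\Omega$.

**Step 5: the contradiction.** By (3.8), $t_n-x_n\to0$ and $v_n-x_n\to0$. Lemma 3.2 gives $t_n-y_n\to0$. Hence $y_n\rightharpoonup\hat x$ and $\hat x\in C$.

Suppose that (D) holds. The definition of $y_n$ gives the inequality in (D) with
$$\xi_n=(t_n-y_n)/\lambda_n+F(y_n)-F(t_n)\to0 .$$
Hence $\hat x\in\Omega$.

Suppose that (P) holds, and let $q\in C_0$. One of $u_{n+1},\dots,u_{n+N_q}$ lies in $\Omega_q$. By Step 3, all these points differ from $x_n$ by $o(1)$. As $\Omega_q$ is weakly closed, $\langle F(q),q-\hat x\rangle\ge0$. By density and continuity this holds for every $q\in C$, so $\hat x\in\Omega$.

Both cases contradict Step 4. □

**Remark 3.3.** With probes, the theorem extends in two ways.

(i) *Under (P), continuity of $F$ suffices if a line search replaces Step 4.* Let $\lambda_n$ be the first of $\lambda_1,\lambda_1/2,\dots$ that satisfies (3.1). The proof then applies with $\gamma_n=\gamma$, since the case (P) does not use $\inf\lambda_n>0$.

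To see that the search ends, write $y(\lambda)=P_C(t_n-\lambda F(t_n))$ and let $\lambda\to0$. If $t_n\notin C$, only the left side of (3.1) tends to zero. If $t_n\in\mathcal S$, both sides vanish. Otherwise $y(\lambda)\to t_n$, and some $x\in C$ has $\langle F(t_n),x-t_n\rangle<0$. The inequality $\langle t_n-y(\lambda),x-y(\lambda)\rangle\le\lambda\langle F(t_n),x-y(\lambda)\rangle$ then keeps $\|t_n-y(\lambda)\|/\lambda$ away from zero, while $F(y(\lambda))\to F(t_n)$.

(ii) *If $\mathcal S=\Omega$, in particular under (A2), separability is unnecessary.* Take $e_n=0$. Let $Z$ be the countable set generated from the initial points by $F$, $P_C$ and rational linear combinations. Probe each point of $P_C(Z)$ with bounded gaps. The closure $H_0$ of $Z$ is a subspace that is invariant under $F$ and $P_C$ and contains all iterates. Step 5 shows that $\hat x$ is a Minty solution, and hence a solution, on $C\cap H_0$. Testing with $y=P_C(\hat x-F(\hat x))$ gives $0\le\langle F(\hat x),y-\hat x\rangle\le-\|y-\hat x\|^2$. Thus $\hat x\in\mathcal S=\Omega$, as required.

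The next theorem is a converse to Theorem 3.1.

**Theorem 3.2.** *Consider Algorithm 3.1 without probes and with $e_n=0$, and fix any parameters allowed in its initialization. Suppose that $\Phi$ takes a negative value. Then there are a plane $C\subset\mathbb R^4$, a linear mapping $F$ satisfying (A1)–(A3) and (D), and initial points for which $\{x_n\}$ is unbounded.*

*Proof.* Put $W(\zeta)=1-(1-\zeta)p(\zeta)$. The right side of (3.2) equals
$$\frac2{1+\gamma}\operatorname{Re}\big[(1-W)\overline{(1+\gamma W)}\big].$$
It is negative somewhere on the unit circle, and hence at some $\zeta$ with $0<|\zeta|<1$. Then $W(\zeta)\ne0$, and $\mu=1/W(\zeta)$ satisfies $\operatorname{Re}[(1-\mu)\overline{(\mu+\gamma)}]>0$. Take $\gamma'\in(0,\gamma)$ close to $\gamma$, and put $\nu=(\mu+\gamma')/(1+\gamma')$. Then
$$\operatorname{Re}[(1-\mu)\bar\nu]>0,\qquad|\mu-\nu|=\gamma'|1-\nu|<\gamma|1-\nu| .$$
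Choose $\varepsilon>0$ so small that
$$\|(\mu-\nu,\mu\varepsilon)\|\le\gamma\|(1-\nu,\varepsilon)\|.\tag{3.10}$$

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $C=\mathbb C\times\{0\}$. Define a complex-linear mapping $F$ by
$$\lambda_1F(\nu,0)=(1-\mu)(1,\varepsilon),\qquad\lambda_1F(1,\varepsilon)=(1-\nu,\varepsilon).$$
For $y=(\nu a,0)\neq0$, we have $\lambda_1\langle F(y),y\rangle=\operatorname{Re}[(1-\mu)\bar\nu]\,|a|^2>0$. Hence $\mathcal S=\Omega=\{0\}$, and (A1)–(A3) and (D) hold.

If $t_n=a(1,\varepsilon)$ and $\lambda_n=\lambda_1$, then $y_n=(\nu a,0)$, $T_n=H$ and $v_n=\mu t_n$. By (3.10), the test (3.1) holds, so the step size does not change. For initial points in $\mathbb C\cdot(1,\varepsilon)$, we therefore have $x_n=a_n(1,\varepsilon)$ with
$$a_{n+1}=\mu\Big[\psi_n(1-\alpha_n)a_n+(1-\psi_n)\Big(a_n+\sum_{j=1}^m\theta_j(a_{n+1-j}-a_{n-j})\Big)\Big].$$
Some $\theta_j$ is nonzero, since otherwise $\Phi=1-\sigma>0$. After deleting trailing zero coefficients, we may assume that $\theta_m\ne0$. The companion matrices $A_n$ of this recurrence are then invertible, and they converge to a matrix $A$. The limiting recurrence has the solution $a_n=\zeta^{-n}$, so $A$ has an eigenvalue of modulus greater than $1$.

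Split $\mathbb C^{m+1}=X_+\oplus X_-$ into the spectral subspaces of $A$ for the eigenvalues of modulus $>1$ and $\le1$. Choose norms and constants $1<\rho_2<\rho_1$ such that $\|A\xi\|\ge\rho_1\|\xi\|$ on $X_+$ and $\|A\xi\|\le\rho_2\|\xi\|$ on $X_-$. Give the sum the maximum norm.

From some index $n_0$ on, $\|A_n-A\|\le(\rho_1-\rho_2)/2$. Then $A_n$ preserves the cone $\|\xi_+\|\ge\|\xi_-\|$, and on it multiplies $\|\xi_+\|$ by at least $(\rho_1+\rho_2)/2>1$. By invertibility, some initial state reaches a nonzero point of this cone at time $n_0$. Its orbit is unbounded. □

**Corollary 3.1.** *Let $\theta_1,\dots,\theta_m\ge0$, and consider Algorithm 3.1 without probes and with $e_n=0$. The following are equivalent:*

(a) *Inequality (1.4) holds.*

(b) *$x_n\to P_\Omega(0)$ strongly for all initial points and all Lipschitz problems in Hilbert spaces satisfying (A1) and (D).*

(c) *$x_n\to P_\Omega(0)$ for all initial points and all finite-dimensional problems satisfying (A1)–(A3).*

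*Proof.* Inequality (1.4) says that $\Phi(0)\ge0$. Expanding $|p|^2$ gives
$$\Phi(\omega)=\Phi(0)+2\sum_{j=1}^m\Big(\sum_{l=j}^m\theta_l-\sigma\theta_j+\sigma\sum_{l=1}^{m-j}\theta_l\theta_{l+j}\Big)(1-\cos j\omega).$$
Since $\sigma<1$, every coefficient in the sum is nonnegative. The first is positive unless all $\theta_j$ vanish, in which case $\Phi=1-\sigma>0$. Thus (a) implies (I), and Theorem 3.1 gives (b). By Remark 3.1, (b) implies (c). By Theorem 3.2, (c) implies (a). □

## 4. Examples

The examples in this section are analytic. The first shows that Theorem 3.1 of [3] fails in infinite dimensions. The gap in its proof is the passage to the limit in (3.27) there, where both factors of an inner product converge only weakly.

**Example 4.1.** For $N\in\mathbb N$, let $H=\mathbb R\times L^2(0,1/N)$ and $(Df)(\tau)=\tau f(\tau)$. Put
$$K=\{(s,f):\|f\|\le s\},\qquad A(s,f)=(s,Df-f),\qquad z=(-1,0).$$
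Let $C=z+K$ and $F(x)=A(x-z)$. This mapping is affine and $1$-Lipschitz, so (A3) holds. For $y=z+(s,f)\in C\setminus\{z\}$,
$$\langle F(y),y-z\rangle=s^2-\|f\|^2+\langle Df,f\rangle>0 .$$
Hence $\mathcal S=\Omega=\{z\}$, and (A1) and (A2) hold.

**Proposition 4.1.** *Apply the method (1.3) to Example 4.1 with*
$$\gamma=\lambda_1=\tfrac12,\quad\alpha_n=1,\quad\psi_n=(n+N)^{-1/2},\quad\epsilon_{j,n}=\psi_n^2,\quad\theta_1=\theta_2=1/N .$$
*Start from $x_{-1}=x_0=x_1=z+(\frac12,f_1)$, where $f_1$ is the positive constant function of norm $\frac12$. If $N$ is large, then $x_n=z+(s_n,f_n)$ with $s_n\ge\frac14$ for all $n$. In particular, $\{x_n\}$ does not converge weakly to the unique solution $z$.*

*Proof.* Both step-size rules give $\lambda_n\equiv\frac12$. We use coordinates centred at $z$. All constants implied by $O(\cdot)$ are absolute.

**Step 1: one application of (1.2).** Let $t=(s,f)$ and $\hat f=f/\|f\|$. Suppose that
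$$\rho=\big|s-\tfrac12\big|+\big|\|f\|-\tfrac12\big|+\|Df\|$$
is below a sufficiently small absolute constant. We claim that the output $v$ satisfies
$$v=\tfrac12(s+\|f\|)(1,\hat f)+O(\|Df\|).\tag{4.1}$$
We also claim that its second component is $Pf$, where $P$ is a quadratic polynomial whose coefficients differ by $O(\rho)$ from those of $1-\tau/2+\tau^2/6$.

Recall that $P_K(a,b)=\frac12(a+\|b\|)(1,b/\|b\|)$ when $\|b\|>|a|$. First replace $D$ by $0$. Then
$$y=\tfrac14(s+3\|f\|)(1,\hat f),\qquad t-\tfrac12At-y=\tfrac14(3\|f\|-s)(-1,\hat f).$$
So the half-space is $T=\{x:\langle(-1,\hat f),x\rangle\le0\}$. The point $t-\frac12Ay=t+\frac18(s+3\|f\|)(-1,\hat f)$ lies outside $T$, and its projection is $\frac12(s+\|f\|)(1,\hat f)$.

Now restore $D$. The second component of $y$ becomes $c_1(3-D)f/2$ with $c_1=\frac23+O(\rho)$. Thus $y$, $Ay$ and the normal vector $t-\frac12At-y$ all change by $O(\|Df\|)$. The norm of the normal vector is bounded away from zero, so the formula in Lemma 2.1 gives (4.1). The final projection subtracts $c_2$ times the normal vector, with $c_2=1+O(\rho)$. Hence
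$$P(\tau)=1+\frac{3-\tau}2\Big[\frac{c_1}2(1-\tau)-c_2(1-c_1)\Big],$$
which proves the second claim.

**Step 2: induction.** We show, for an absolute constant $M$ and large $N$, that for every $n$
$$\big|s_n+\|f_n\|-1\big|\le M\psi_1,\qquad\big|s_n-\|f_n\|\big|\le M\psi_1,\tag{4.2}$$
and that $f_{j+1}=\kappa_jf_j$ for $1\le j<n$, where
$$\kappa_j\in C^1[0,1/N],\qquad\tfrac12\le\kappa_j\le2,\qquad-1\le\kappa_j'\le-\tfrac14 .\tag{4.3}$$
This is clear for $n=1$. Assume it for $n$.

By (4.3), $(\log\kappa_j)'\le-\frac18$. So $f_n^2$, extended by zero to $(0,\infty)$, is $e^{-(n-1)\tau/4}$ times a nonincreasing function. For $n\ge2$, Chebyshev's integral inequality gives
$$\frac{\|Df_n\|^2}{\|f_n\|^2}\le\frac{\int_0^\infty\tau^2e^{-(n-1)\tau/4}\,d\tau}{\int_0^\infty e^{-(n-1)\tau/4}\,d\tau}=\frac{32}{(n-1)^2}.$$
Together with $\|D\|\le1/N$, this yields $\|Df_n\|=O(\psi_n^2)$.

In the present coordinates,
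$$t_n=(1-\psi_n)(s_n,f_n)+(\psi_n,0)+O(\psi_n^2).$$
Step 1 therefore applies with $\rho=O((M+1)\psi_1)$ and $\|Df\|=O(\psi_n^2)$. By (4.1), there is an absolute constant $M_0$, independent of $M$, such that
$$\big|s_{n+1}+\|f_{n+1}\|-1\big|\le(1-\psi_n)M\psi_1+M_0\psi_n^2,\qquad\big|s_{n+1}-\|f_{n+1}\|\big|\le M_0\psi_n^2 .$$
Since $\psi_n\le\psi_1<1$, the choice $M=M_0$ gives (4.2) for $n+1$.

Let $P_n$ be the polynomial from Step 1, and put $\kappa_0=\kappa_{-1}=1$. Then $f_{n+1}=\kappa_nf_n$ with
$$\kappa_n=(1-\psi_n)P_n\Big[1+\theta_{1,n}\Big(1-\frac1{\kappa_{n-1}}\Big)+\frac{\theta_{2,n}}{\kappa_{n-1}}\Big(1-\frac1{\kappa_{n-2}}\Big)\Big].$$
Since $\theta_{j,n}\le1/N$, the bracket is $1+O(1/N)$ in the $C^1$ norm. Hence $\kappa_n=1+O(N^{-1/2})$ and $\kappa_n'=-\frac12+O(N^{-1/2})$ on $[0,1/N]$. For large $N$, this gives (4.3) for $j=n$ and completes the induction.

Finally, (4.2) gives $s_n\ge\frac12-M\psi_1\ge\frac14$. The stopping test $y_n=t_n$ of [3] is never met, because no $t_n$ is a solution. □

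By Theorem 3.1, adding probes that satisfy (P) makes this iteration converge strongly to $z$.

**Example 4.2.** Under (A1) and Lipschitz continuity alone, evaluations on a dense set cannot be avoided. Let $C=H\neq\{0\}$. Suppose that a deterministic method, which accesses $F$ only through its values, always converges to $P_\Omega(0)$. For $F=0$ its limit is $0$. If the evaluation points of this run are not dense, they miss an open ball with centre $b\ne0$ and radius $\rho$. The run is then the same for
$$F(y)=-\max\{0,\rho-\|y-b\|\}\,b .$$
For this mapping, $\Omega=\{z:\langle b,z\rangle\ge\|b\|^2+\rho\|b\|\}$ does not contain $0$, a contradiction.

**Example 4.3.** For $\gamma=1/9$ and $\theta_1=\theta_2=1/10$, the left side of (1.4) is $0.928$, so no damping is needed. All five parameter choices tested in [3] have $3\theta_1+5\theta_2>1$. For them, Theorem 3.2 shows that the damping cannot be removed in general.

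A negative second coefficient allows $\theta_1>1/3$. For $\gamma=1/19$, $\theta_1=1/2$ and $\theta_2=-1/8$,
$$\Phi(\omega)=\tfrac9{20}\cos^2\omega-\tfrac{51}{80}\cos\omega+\tfrac{35}{128}.$$
This quadratic in $\cos\omega$ has negative discriminant, so (I) holds.

## 5. Conclusions

For Lipschitz problems satisfying (A1) and (D), inequality (1.4) describes exactly which constant nonnegative inertial coefficients guarantee strong convergence to the minimum-norm Minty solution. Conditions (A1)–(A3) of [3] suffice in finite dimensions but not in general. In separable spaces, probes give the same conclusion under (I) for every Lipschitz mapping with a Minty solution.

One case remains undecided here: $\Phi\ge0$ with a zero in $(0,\pi]$, which can occur only if some coefficient is negative. The sharpness results concern the method without probes, and we prove no rate of convergence.
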